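\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{obs}{Observation}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\up}{\mathord{\uparrow}}

\title{On the Termination of Probabilistic Deductive Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lakshmanan and Sadri proved that naive bottom-up evaluation of a
probabilistic deductive database has polynomial data complexity (counting
arithmetic at unit cost), provided every recursive predicate has positive
correlation as its disjunctive mode. We give a short proof of this theorem.
As in the original, the conjunctive modes are unrestricted, and so are the
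disjunctive modes of non-recursive predicates. We delete the rules for one
atom, solve the remaining program by induction, and apply the deleted rules
once. A single inequality shows that the atom then has its final confidence.
Hence $N$ iterations reach the least fixpoint, where $N$ is the number of
ground atoms that head a rule. The proof needs no derivation trees, continuity
or stratification. Under the same hypothesis, the same step also yields the
finer bound of Lakshmanan and Sadri in terms of the height of simple
derivation trees.
\end{abstract}

\section{Introduction}\label{intro}

Bottom-up evaluation of Datalog stops because an atom changes its truth value
at most once. This reason is lost when atoms carry degrees of certainty, since
a later derivation can improve on an earlier one. In the probabilistic
deductive databases of Lakshmanan and Sadri (2001), the user chooses a
\emph{mode} for each conjunction and disjunction, and some choices make the
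evaluation run forever. Their main result (Theorem~7.2 there) is that
evaluation takes polynomial time if the disjunctive mode of every recursive
predicate is positive correlation. The known proofs of this and of closely
related results fall into two groups.

\medskip\noindent
{\bf Tree Based Approach}: Lakshmanan and Sadri represent each iterate by a
disjunctive derivation tree. They remove repeated atoms from the tree one at a
time, using propositional identities and absorption laws, and return to the
iterates through the soundness of their proof theory. Derivation trees are also
the tool of Esparza, Kiefer and Luttenberger (2011) and of Naaf (2021) for
polynomial systems over absorptive semirings, where $N$ equations converge in
$N$ steps. Frisk \emph{et al.}\ (2026) use them to prove a linear bound over
commutative $p$-stable semirings.

\medskip\noindent
{\bf Order Based Approach}: When certainties are linearly ordered, one can
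settle the best atom first, as in Knuth's (1977) generalization of Dijkstra's
algorithm and the truth-greedy chase of Lanzinger \emph{et al.}\ (2024). This
is a different procedure from naive evaluation. One can also follow the history
of naive evaluation, tracing each increase back to the earlier increases that
caused it. Dam\'asio, Medina and Ojeda-Aciego (2007) prove termination theorems
for sorted multi-adjoint logic programs in this way and apply them to
probabilistic deductive databases.

\medskip\noindent
{\bf Other Related Work}

\smallskip\noindent
Abo Khamis \emph{et al.}\ (2024) obtain the $N$-step bound over absorptive
($0$-stable) semirings from a one-variable bound and a general theorem on
fixpoints in product posets. This and the other semiring results assume one
addition and one multiplication. A probabilistic program mixes several of
each, and its non-recursive predicates may use disjunctions that are not
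idempotent.

Our argument borrows two ideas. The first is to switch an atom off while
computing its own value. For Boolean values this is the least fixpoint form of
the reduction lemma of Winskel (1991), which goes back to Kozen. It is also the
pruned form of Beki\'c's (1984) elimination given by Kuncak and Leino (2003).
The second is the inequality of Lemma~\ref{raise}, which is the order dual of
the notion of a \emph{strong} monotone function. Ghilardi, Gouveia and
Santocanale (2016, Proposition~9) show that a strong function of one variable
reaches its greatest fixpoint in one step.

\medskip
What we contribute is a proof that combines these two ideas. Throughout,
recursive predicates are assumed to use positive correlation for disjunction.
\begin{itemize}
\item We show that deleting an atom's rules and then applying them once gives
its final confidence (Lemma~\ref{delete}). The proof writes down one model of
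the program. It does not expand the iterates into trees or trace their history,
and it treats recursive and non-recursive predicates together.
\item The $N$-step bound follows by a three-line induction
(Theorem~\ref{steps}), and with it the polynomial bound at unit cost
(Theorem~\ref{complexity}).
\item From the same lemma we recover Theorem~7.1 of Lakshmanan and Sadri, which
bounds the number of iterations by the height of simple trees
(Theorem~\ref{height}).
\end{itemize}
Only definitions and the formulas for the modes are taken from the original
paper. They are recalled in Sections~\ref{calculus} and~\ref{programs}.

\section{Motivation}\label{motiv}

In Datalog, an atom that can be derived at all can be derived without using
itself. The following example shows what becomes of this principle when
certainties are numbers.

\begin{ex}
Let $A$ and $B$ have certainties $a$ and $b$, subject to
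\[
a=\max\{0.5,\;0.8\,b\},\qquad b=\max\{0.3,\;0.9\,a\}.
\]
Delete the first equation and put $a=0$. Then $b=0.3$, and one application of
the deleted equation gives $a=0.5$. To see that $a$ can grow no further, raise
every value below $0.5$ to $0.5$. No right-hand side is lifted above $0.5$ by
this change, so the pair $(0.5,0.5)$ bounds all iterates. It is not the least
solution, which is $(0.5,0.45)$, but it is exact at $A$. That is all we will
need.

The use of $\max$ matters. If a fact of certainty $1/2$ and a derivation of
certainty $a/2$ are disjoined as independent events, the equation is
$a=1/2+a/4$. Its iterates approach $2/3$ and never reach it.
\end{ex}

\section{The Calculus of Confidence Levels}\label{calculus}

A \emph{confidence level} $\langle[\alpha,\beta],[\gamma,\delta]\rangle$
consists of an interval for belief and an interval for doubt. We record it as
the vector
\[
(\alpha,\;\beta,\;1-\gamma,\;1-\delta)\in L=[0,1]^4 .
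\]
The truth order is then the coordinatewise order $\le$. Its least element is
$\bot=(0,0,0,0)$, and its join $\oplus$ is the coordinatewise maximum.

Write $W(s,t)=\max\{0,s+t-1\}$ and $S(s,t)=\min\{1,s+t\}$. In our coordinates,
the modes of Lakshmanan and Sadri (2001, Theorem~4.1) act as follows. An entry
with a single function applies it to all four coordinates.
\begin{center}
\begin{tabular}{lcc}
mode $\mu$ & $\wedge_\mu$ & $\vee_\mu$\\ \hline
ignorance & $(W,\min,\min,W)$ & $(\max,S,S,\max)$\\
independence & $st$ & $s+t-st$\\
positive correlation ($pc$) & $\min$ & $\max$\\
negative correlation & $W$ & $S$\\
mutual exclusion & $(0,0,W,W)$ & $S$
\end{tabular}
\end{center}
Disjunction under mutual exclusion was originally defined only when the beliefs
sum to at most $1$. The table agrees with it there and extends it to all of $L$.
We use the following properties, each visible in the table.
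\begin{itemize}
\item[(P1)] Every operation is monotone, commutative and associative, and
$\bot$ is neutral for every disjunction.
\item[(P2)] Every conjunction acts coordinatewise, and its value is at most
each of its arguments.
\item[(P3)] $\vee_{pc}$ is the join $\oplus$.
\end{itemize}

\section{Probabilistic Deductive Databases}\label{programs}

A \emph{p-program} $P$ is a finite collection of function-free, range-restricted
rules
\[
A\xleftarrow{\;c\;}B_1,\dots,B_m\qquad(m\ge0),
\]
where $c$ is a confidence level. Rules with $m=0$ are \emph{facts}. Each rule
has a conjunctive mode, and each predicate has a disjunctive mode. A predicate
is \emph{recursive} if it depends on itself, directly or through other
predicates. The meaning of $P$ is that of its Herbrand instantiation $P^*$, so
we work with ground programs.

\begin{defn}
A \emph{ground program} $Q$ consists of a finite set of atoms, each with a
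disjunctive mode, and a finite collection of ground rules over them. A
\emph{valuation} $v$ maps the atoms to $L$. Valuations are ordered pointwise.
A rule $\rho$ as above, with conjunctive mode $\mu$, has the value
\[
\rho(v)=c\wedge_\mu v(B_1)\wedge_\mu\dots\wedge_\mu v(B_m).
\]
We let $T_Q(v)(A)$ be the disjunction, in the mode of $A$, of the values
$\rho(v)$, with one term for each rule $\rho$ whose head is $A$. It is $\bot$
if there is no such rule. A \emph{model} of $Q$ is a valuation $w$ with
$T_Q(w)\le w$.
\end{defn}

\emph{Naive evaluation} starts from the valuation $T_Q\up0$ that is $\bot$
everywhere. It computes $T_Q\up(t+1)=T_Q(T_Q\up t)$ until an iteration changes
nothing. We write $Q-A$ for $Q$ with all rules for $A$ deleted. The atom $A$
may still occur in the bodies of its rules.

By (P1), $T_Q$ is monotone, and deleting a rule amounts to replacing its value
by $\bot$. Induction on $t$ therefore gives the following.

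\begin{obs}\label{basic}
The iterates $T_Q\up t$ increase with $t$ and lie below every model of $Q$. In
particular, an iterate that is a fixpoint is the least fixpoint $\lfp(T_Q)$.
Moreover, $T_{Q-A}\up t\le T_Q\up t$.
\end{obs}

\begin{defn}
Draw an edge from the head of each rule of $Q$ to each of its subgoals. An atom
\emph{reaches} itself and every atom to which it has a path. It is
\emph{cyclic} if it has a path to itself with at least one edge. We call $Q$
\emph{disciplined} if every cyclic atom has disjunctive mode $pc$.
\end{defn}

A cyclic atom of $P^*$ has a recursive predicate. So $P^*$ is disciplined
whenever the recursive predicates of $P$ have mode $pc$. Deleting rules keeps a
program disciplined.

\section{Termination and Complexity}\label{termination}

\begin{thm}\label{steps}
Let $Q$ be a disciplined ground program in which $N$ atoms head a rule. Then
$T_Q\up N=\lfp(T_Q)$.
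\end{thm}

The proof rests on two lemmas. For a valuation $v$ and $z\in L$, let
$v\oplus z$ be the valuation $B\mapsto v(B)\oplus z$.

\begin{lemma}\label{raise}
If the atom $B$ has mode $pc$, then
$T_Q(v\oplus z)(B)\le T_Q(v)(B)\oplus z$ for all $v$ and $z$.
\end{lemma}

\begin{proof}
By (P3), it suffices to show $\rho(v\oplus z)\le\rho(v)\oplus z$ for each rule
$\rho$. Fix a coordinate $i$ and use (P2). If passing from $v$ to $v\oplus z$
changes no subgoal in this coordinate, then $\rho(v\oplus z)_i=\rho(v)_i$.
Otherwise some subgoal is raised to exactly $z_i$, and
$\rho(v\oplus z)_i\le z_i$.
\end{proof}

\begin{lemma}\label{delete}
Let $Q$ be disciplined, let $A$ be an atom, and let $y$ be a fixpoint of
$T_{Q-A}$. Then $(T_Q\up t)(A)\le T_Q(y)(A)$ for every $t$.
\end{lemma}

\begin{proof}
The atoms that $A$ does not reach have no influence on those it does reach.
Discarding them and their rules, we may assume that $A$ reaches every atom. Put
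$z=T_Q(y)(A)$ and
\[
w(B)=\begin{cases}
y(B)\oplus z&\text{if $B$ reaches $A$,}\\
y(B)&\text{otherwise.}
\end{cases}
\]
We have $y(A)=\bot$, and $T_Q(y)$ agrees with $y$ except at $A$. Hence $w(A)=z$
and $T_Q(y)\le w\le y\oplus z$. By Observation~\ref{basic}, it suffices to show
that $w$ is a model of $Q$.

Let $B$ be any atom. If no subgoal of a rule for $B$ reaches $A$, then $w$ and
$y$ agree on these subgoals, so $T_Q(w)(B)=T_Q(y)(B)\le w(B)$. Otherwise $B$
reaches $A$ through at least one edge. As $A$ also reaches $B$, the atom $B$ is
cyclic and has mode $pc$. Then Lemma~\ref{raise} gives
\[
T_Q(w)(B)\le T_Q(y\oplus z)(B)\le T_Q(y)(B)\oplus z\le w(B)\oplus z=w(B).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{steps}]
We use induction on $N$. An atom with no rule is $\bot$ in every iterate, which
settles $N=0$. Let $A$ head a rule. By induction $y=T_{Q-A}\up(N-1)$ is a
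fixpoint of $T_{Q-A}$, and $y\le T_Q\up(N-1)$. By Lemma~\ref{delete},
\[
(T_Q\up(N+1))(A)\le T_Q(y)(A)\le(T_Q\up N)(A).
\]
So $T_Q\up(N+1)=T_Q\up N$, and this is the least fixpoint.
\end{proof}

The main theorem is now a matter of counting. For data complexity, the
predicates and the rules with nonempty bodies are fixed, and the facts form the
database. We charge unit cost for arithmetic operations and comparisons (see
Remark~1 below).

\begin{thm}[Lakshmanan and Sadri]\label{complexity}
Let $P$ be a p-program whose recursive predicates all have disjunctive mode
$pc$. Then naive evaluation stops with the least fixpoint, in time polynomial
in the size of the database.
\end{thm}

\begin{proof}
Suppose $P$ has $n\ge1$ constants and $f$ facts. Let the fixed number $K$ bound
both the arities and the number of variables in a rule. Then $P^*$ has $O(n^K)$
atoms and $O(n^K+f)$ rules of bounded length, so an iteration costs $O(n^K+f)$.
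Since $P^*$ is disciplined, evaluation stops after at most $N+1=O(n^K)$
iterations by Theorem~\ref{steps}. The total cost is $O(n^K(n^K+f))$. With at
most one fact per atom, as Lakshmanan and Sadri assume, this is $O(n^{2K})$.
\end{proof}

This completes the proof of the main theorem. Lakshmanan and Sadri deduce it
from a bound in terms of trees. We did not need that bound, but it too follows
from Lemma~\ref{delete}.

\begin{defn}
A \emph{derivation tree} for $A$ in $Q$ is a finite tree of the following form.
Its root is a goal node labeled $A$. The root has one child, labeled by a rule
of $Q$ with head $A$. Below that child hangs one derivation tree for each
subgoal of the rule. The tree is \emph{simple} if no atom labels two goal nodes
on one path from the root. Let $h_Q(A)$ be the largest number of rule nodes on
such a path, over all simple trees for $A$, and let $h_Q(A)=0$ if there is no
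simple tree for $A$.
\end{defn}

A tree whose longest path has $h$ rule nodes has height $2h-1$. The disjunctive
derivation trees (DDTs) of Lakshmanan and Sadri allow several rule children at
a goal node. Our simple trees are their simple DDTs with a single branch, so a
bound on the height of all simple DDTs is also a bound for ours.

\begin{thm}\label{height}
Let $Q$ be disciplined. Then $(T_Q\up h_Q(A))(A)=\lfp(T_Q)(A)$ for every atom
$A$. In particular, if $k\ge1$ and all simple DDTs have height at most $2k-1$,
then naive evaluation stops within $k+1$ iterations.
\end{thm}

\begin{proof}
We use induction on the number of rules. If $A$ has no rule, both sides are
$\bot$. Otherwise put $R=Q-A$, $y=\lfp(T_R)$ and $h=h_Q(A)$. By
Theorem~\ref{steps} and Lemma~\ref{delete}, $\lfp(T_Q)(A)\le T_Q(y)(A)$. It
therefore suffices to prove $T_Q(y)(A)\le(T_Q\up h)(A)$. This is clear if
$\rho(y)=\bot$ for every rule $\rho$ for $A$.

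Let $\rho$ be a rule for $A$ with $\rho(y)\ne\bot$. By (P2), each subgoal $B$
of $\rho$ has $y(B)\ne\bot$. By induction $h_R(B)\ge1$, so $B$ has a simple
tree in $R$. No such tree contains $A$, because $R$ has no rule for $A$.
Hanging a tallest one for each subgoal below $\rho$ thus gives a simple tree
for $A$ in $Q$. Hence $h\ge1$ and $h_R(B)\le h-1$ for each subgoal $B$. By
induction again,
\[
y(B)=(T_R\up h_R(B))(B)\le(T_Q\up(h-1))(B).
\]
So $\rho(y)\le\rho(T_Q\up(h-1))$. The same inequality is trivial for the rules
with $\rho(y)=\bot$. Taking the disjunction over all rules for $A$ gives
$T_Q(y)(A)\le(T_Q\up h)(A)$.

For the last statement, $h_Q(A)\le k$ for every $A$. Thus
$T_Q\up k=\lfp(T_Q)$, and iteration $k+1$ changes nothing.
\end{proof}

\noindent{\bf Remarks:}

\smallskip\noindent
(1) The unit-cost convention is implicit in the original theorem, which would
be false if confidences had to be written out as exact binary fractions. Take
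the rule $p(Z)\leftarrow p(X),p(Y),e(X,Y,Z)$, with independence for conjunction
and $pc$ for disjunction. Give this rule and the facts $e(i,i,i+1)$,
$1\le i<n$, the confidence $(1,1,1,1)$. Give the fact $p(1)$ the value $1/2$ in
each coordinate. Then $p(n)$ has the value $2^{-2^{n-1}}$ in each coordinate.
The bounds on the number of iterations do not depend on the cost model.

\smallskip\noindent
(2) Lakshmanan and Sadri note that all modes can be allowed when the data has
no cycles. Theorem~\ref{steps} covers this in the following form. Remove from
$P^*$ every rule with a subgoal that is underivable in the underlying Datalog
program. Such a rule has value $\bot$ throughout the evaluation, so no iterate
changes. It is then enough that the remaining program be disciplined, as it is
when it has no cycles.

\smallskip\noindent
(3) The proof of Theorem~\ref{steps} uses only (P1) and the inequality of
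Lemma~\ref{raise}. That inequality also holds for polynomials over a
commutative semiring with $1\oplus a=1$, in its natural order. Indeed, when
$c\prod_j(v_j\oplus z)$ is expanded, every term other than $c\prod_jv_j$ has a
factor $z$ and so is at most $z$. The same proof therefore gives the $N$-step
bound for absorptive semirings quoted in Section~\ref{intro}.

\section{Conclusions}\label{concl}

When recursion uses positive correlation for disjunction, an atom cannot raise
its own confidence. We expressed this as a statement about the program with
that atom's rules deleted, and proved it by exhibiting one model. Both
termination results of Lakshmanan and Sadri then follow by induction. The
restriction on modes enters at a single point, where Lemma~\ref{raise} is
applied to a cyclic atom. The argument says nothing about cycles through atoms
with other disjunctive modes, for which evaluation need not terminate.

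\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}

\item Abo Khamis, M., Ngo, H.~Q., Pichler, R., Suciu, D., \& Wang, Y.~R.
(2024). Convergence of Datalog over (pre-)semirings. \emph{Journal of the ACM},
{\bf 71}(2). arXiv:2105.14435.

\item Beki\'c, H. (1984). Definable operations in general algebras, and the
theory of automata and flowcharts. In \emph{Programming Languages and Their
Definition}, LNCS 177, 30--55.

\item Dam\'asio, C.~V., Medina, J., \& Ojeda-Aciego, M. (2007). Termination of
logic programs with imperfect information: applications and query procedure.
\emph{Journal of Applied Logic}, {\bf 5}(3), 435--458.

\item Esparza, J., Kiefer, S., \& Luttenberger, M. (2011). Derivation tree
analysis for accelerated fixed-point computation. \emph{Theoretical Computer
Science}, {\bf 412}(28), 3226--3241.

\item Frisk, S., Im, S., Koutris, P., Moseley, B., Ngo, H., Pruhs, K., \&
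Zhao, H. (2026). Optimal convergence of iterative methods for Datalog$^\circ$.
arXiv:2610.04062.

\item Ghilardi, S., Gouveia, M.~J., \& Santocanale, L. (2016). Fixed-point
elimination in the intuitionistic propositional calculus. arXiv:1601.00402.

\item Knuth, D.~E. (1977). A generalization of Dijkstra's algorithm.
\emph{Information Processing Letters}, {\bf 6}(1), 1--5.

\item Kuncak, V., \& Leino, K.~R.~M. (2003). \emph{On computing the fixpoint of
a set of boolean equations}. Tech.\ Report MSR-TR-2003-08, Microsoft Research.

\item Lakshmanan, L.~V.~S., \& Sadri, F. (2001). On a theory of probabilistic
deductive databases. \emph{Theory and Practice of Logic Programming},
{\bf 1}(1), 5--42. arXiv:cs/0312043.

\item Lanzinger, M., Sferrazza, S., Wa{\l}\k{e}ga, P.~A., \& Gottlob, G.
(2024). Fuzzy Datalog$^\exists$ over arbitrary t-norms. arXiv:2403.02933.

\item Naaf, M. (2021). Computing least and greatest fixed points in absorptive
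semirings. arXiv:2106.00399.

\item Winskel, G. (1991). A note on model checking the modal $\nu$-calculus.
\emph{Theoretical Computer Science}, {\bf 83}(1), 157--167.

\end{list}
\end{document}
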